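\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Vote}{\mathrm{Vote}}

\begin{document}

\title{On learning and compression via a single vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
David, Moran and Yehudayoff proved that in multiclass categorization a class
is learnable if and only if it has a sample compression scheme of roughly
logarithmic size. We give a short proof of this equivalence that uses no
boosting, no minimax theorem, and no tail bound other than Markov's
inequality. Its one outside ingredient is the classical
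Knaster--Kuratowski--Mazurkiewicz lemma.

The compressor keeps a single unordered multiset of examples, and the
reconstructor lets all of its small sub-samples vote. Nothing needs to be
encoded except multiplicities. As a result, for a class that is weakly
learnable from $d$ examples, the total size on samples of length $m$ drops
from $O(d\log m\cdot\log(d\log m))$ to $O(d\log m)$.
\end{abstract}

\section{Introduction}

This work revisits the equivalence between learnability and compressibility
under the zero/one loss, for an arbitrary set of labels. The equivalence is the
main theorem of David, Moran and Yehudayoff~\cite[Theorems~3.1 and~3.3]{DMY}.
We prove both directions, in the realizable and the agnostic case, with bounds
at least as strong as theirs.

The idea is as follows. A learner trained on a distribution $p$ does well on
average over the examples of $p$. Since this holds for every $p$ on a given
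sample, a fixed point argument gives one $p$ for which the learner does well on
\emph{each} example of the sample. A few independent draws from this $p$ form
the compression.

\paragraph{From learning to compressing (Theorem~\ref{t:compress}).}
We know of two earlier proofs. The shorter one is by
boosting~\cite{Freund,SF}: it reweights the sample for $O(\log m)$ adaptive
rounds, trains a hypothesis in each round, and tracks a potential function.
The other, used in~\cite{DMY} and again in~\cite{Cohen,Pab}, solves a zero-sum
game as in~\cite{MY} and sparsifies the optimal strategy by a Chernoff bound.
Both end with a list of training sets, and must then tell the reconstructor
which example belongs to which set. This encoding accounts for the factor
$\log(d\log m)$ in~\cite{DMY}.

The proof below has no rounds, no game, and no list of training sets to encode.
It consists of a quadratic inequality, the Knaster--Kuratowski--Mazurkiewicz
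(KKM) lemma, and the AM--GM inequality. The gain is in how little has to be
constructed and tracked. It is not in the prerequisites: the KKM lemma is
equivalent to Brouwer's fixed point theorem, whereas boosting is elementary
and algorithmic.

The ingredients have a history. Voting over sub-samples is Breiman's
bagging~\cite{Breiman}, in the version without replacement~\cite{BY}. We apply
the KKM lemma as in the standard proof of Fan's inequality~\cite{Fan}, and we
average over orderings as Hoeffding did for
$U$-statistics~\cite[Section~5]{Hoeffding}. For binary classes, Cai et
al.~\cite{Cai} also generate a large pool of voters from a few retained
examples, by a different method. We are not aware of an earlier use of the KKM
lemma and bagging to compress a sample.

\paragraph{From compressing to learning (Theorem~\ref{t:learn}).}
Here we keep the union bound of Littlestone and Warmuth~\cite{LW}; see
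also~\cite{GHS}. In~\cite{DMY} it is combined with two Bernstein-type bounds for
the reconstructed hypothesis and with Hoeffding's bound for a competitor from the
class. We compare the two hypotheses directly, in the manner of the relative
bounds of PAC-Bayesian theory~\cite{Catoni}. One application of Markov's
inequality then gives both the realizable and the agnostic rate.

\section{Preliminaries}

We work in the model of~\cite{DMY}. Logarithms are natural, and the usual
measurability assumptions are left implicit.

\subsubsection*{Learnability}

An \emph{example} is a pair $z=(x,y)\in\X\times\Y$, and a \emph{sample} is a
finite sequence of examples. The loss $\ell(h,z)$ of a hypothesis $h:\X\to\Y$
is $0$ if $h(x)=y$ and $1$ otherwise. Its mean under a distribution $\D$ is
denoted $L_\D(h)$, and its average over a sample $S$ is denoted $L_S(h)$.
Fix a nonempty class $\hh$ of hypotheses. A distribution or a sample is
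\emph{realizable} if some member of $\hh$ has zero loss on it.

Call $\hh$ \emph{agnostic PAC learnable} with rate $d(\eps,\delta)\geq 1$ if
some map $A$ from samples to hypotheses satisfies
\[
\Pr_{S\sim\D^m}\Big[L_\D(A(S))\leq\inf_{h\in\hh}L_\D(h)+\eps\Big]\geq 1-\delta
\]
for all $\eps,\delta\in(0,1)$, all $m\geq d(\eps,\delta)$ and all $\D$. Call it
\emph{PAC learnable} if this holds for all realizable $\D$. A \emph{weak
learner with $d$ examples} is a map for which it holds with $\eps=\delta=1/3$
and $m=d$, for all realizable $\D$. In particular, a PAC learner is a weak
learner with $d(1/3,1/3)$ examples.

\subsubsection*{Compression schemes}

A \emph{selection scheme} consists of two maps. The map $\kappa$ sends a sample
$S$ to a pair $(S',b)$, where $S'$ is a sub-sample (that is, a subsequence) of
$S$ and $b$ is a bit string. The map $\rho$ sends such pairs to hypotheses. We
write $h_S=\rho(\kappa(S))$. The \emph{size} $k(m)$ is the largest value of
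$|S'|+|b|$ over samples of length at most $m$. Note that $\kappa$ can neither
reorder nor duplicate examples; such information must be paid for in $b$.

The scheme is a \emph{sample compression scheme} for $\hh$ if $L_S(h_S)=0$
whenever $S$ is realizable. It is an \emph{agnostic} one if
$L_S(h_S)\leq L_S(h)$ for all $S$ and all $h\in\hh$.

\subsubsection*{Covering the simplex}

Let $\Delta_m$ be the simplex of probability vectors $p=(p_1,\ldots,p_m)$.

\begin{theorem}[KKM lemma~\cite{KKM}]\label{t:kkm}
Let $C_1,\ldots,C_m\subseteq\Delta_m$ be closed sets. If every $p\in\Delta_m$
lies in $C_i$ for some $i$ with $p_i>0$, then $C_1\cap\cdots\cap C_m$ is
nonempty.
\end{theorem}

\section{Multiclass categorization}

Subsection~\ref{s:equiv} proves the two directions, and
Subsection~\ref{s:app} records what follows from them.

\subsection{Learning is equivalent to logarithmic compressing}\label{s:equiv}

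We start with the direction that turns a small scheme into a learner.

\begin{theorem}[From compressing to learning]\label{t:learn}
Let $(\kappa,\rho)$ be a selection scheme with $k=k(m)\leq m/2$, let $\D$ be a
distribution, let $\delta\in(0,1)$, and put\footnote{When $k=0$, read
$k\log(m/k)$ as $0$ and $(m/k)^k$ as $1$.}
\[
\eps=\frac{k\log(m/k)+k+\log(1/\delta)}{m}.
\]
\begin{enumerate}
\item For a sample compression scheme for $\hh$ and a realizable $\D$,
\[\Pr_{S\sim\D^m}\big[L_\D(h_S)>12\eps\big]<\delta.\]
\item For an agnostic sample compression scheme for $\hh$ and any $\D$,
\[\Pr_{S\sim\D^m}\Big[L_\D(h_S)>\inf_{h\in\hh}L_\D(h)+14\sqrt{\eps}\Big]<\delta.\]
\end{enumerate}
\end{theorem}

In~\cite{DMY} the constants are $50$ and $100$, and the realizability of $\D$
in the first item is implicit. Both items come from the following lemma, whose
short proof is in Appendix~\ref{a:compare}.

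\begin{lemma}\label{l:compare}
In the setting of Theorem~\ref{t:learn}, for every hypothesis $g$ and every
$t\in(0,1]$,
\[
\Pr_{S\sim\D^m}\Big[L_S(h_S)\leq L_S(g)\ \text{ and }\
L_\D(h_S)>(1+t)\big(L_\D(g)+6\eps/t\big)\Big]<\delta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:learn}]
For the first item take $t=1$ and $g\in\hh$ with $L_\D(g)=0$. Almost surely $S$
is realizable, so $L_S(h_S)=0\leq L_S(g)$.

For the second item we may assume $\eps\leq 1$. Take $t=\sqrt\eps$ and
$g\in\hh$ with $L_\D(g)\leq\inf_{h\in\hh}L_\D(h)+t$. Then $L_S(h_S)\leq L_S(g)$
always holds, and $(1+t)(L_\D(g)+6t)\leq L_\D(g)+13t$.
\end{proof}

We now turn to the main direction.

\begin{theorem}[From learning to compressing]\label{t:compress}
\leavevmode
\begin{enumerate}
\item An agnostic PAC learner for $\hh$ is a PAC learner with the same rate.
\item A weak learner for $\hh$ with $d$ examples yields a sample compression
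scheme of size
\[k(m)\leq 2(d+1)\big\lceil 100\log(2m)\big\rceil=O(d\log m).\]
\item A sample compression scheme for $\hh$ of size $k(m)$ yields an agnostic
one of size at most $k(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item holds by definition. For the third we argue as in~\cite{DMY}:
given $S$, compress a longest realizable sub-sample $\tilde S$ of it. The
reconstructed hypothesis is correct on at least $|\tilde S|$ examples of $S$,
and no member of $\hh$ is correct on more. It remains to prove the second item.
Let $A$ be the weak learner.

\paragraph{The scheme.}
A \emph{ballot} is a sequence $B=(u_0,u_1,\ldots,u_d)$ of examples. It votes
according to the hypothesis $A(u_1,\ldots,u_d)$, and it is \emph{valid} if this
hypothesis is correct on $u_0$. The ballots of a list $T$ of examples are
obtained by reading $T$ at $d+1$ distinct positions, in all possible ways and
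orders. Let $\Vote(T)$ map $x$ to the label chosen at $x$ by more than half of
the valid ballots of $T$, or to a fixed label if there is no such label.

The hypothesis $\Vote(T)$ does not depend on the order of $T$. Up to order, a
list $T$ of $n$ examples from $S$, repetitions allowed, is described by the
sub-sample $S'$ of its distinct examples and a string $b$ of $n$ bits: for each
example of $S'$ in turn, write a one followed by a zero for each extra copy.
Set $\rho(S',b)=\Vote(T)$, and define $\rho$ arbitrarily on other inputs.

Let $S=(z_1,\ldots,z_m)$ be nonempty and realizable (on other samples $\kappa$
returns the empty pair). Put $r=\lceil 100\log(2m)\rceil$ and $n=(d+1)r$. Define
\[
v_i(B)=\begin{cases}
+1 & \text{$B$ is valid and votes correctly on $z_i$},\\
-1 & \text{$B$ is valid and votes incorrectly on $z_i$},\\
0 & \text{$B$ is not valid}.
\end{cases}
\]
It suffices to find a list $T$ of $n$ examples from $S$ such that, for every
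$i$, the average $\bar v_i$ of $v_i$ over the ballots of $T$ is positive.
Indeed, $\Vote(T)$ is then correct on all of $S$, and we let $\kappa(S)$ be the
description of $T$, which has size at most $2n$.

\paragraph{One distribution for all examples.}
View $p\in\Delta_m$ as a distribution on $z_1,\ldots,z_m$; it is realizable.
Consider the polynomials
\[
f_i(p)=\E_{B\sim p^{d+1}}\big[(4/5)^{v_i(B)}\big].
\]
Draw $B\sim p^{d+1}$ and $i\sim p$ independently, and let
$a=1-L_p(A(u_1,\ldots,u_d))$. Given $u_1,\ldots,u_d$, the value $v_i(B)$ is
$+1$ with probability $a^2$ and $-1$ with probability $a(1-a)$. Hence
\[
\sum_i p_if_i(p)=\E\Big[1-\frac{a^2}{5}+\frac{a(1-a)}{4}\Big]
=1-\frac{\E[a(9a-5)]}{20}.
\]
With probability at least $2/3$ we have $a\geq 2/3$, and then
$a(9a-5)\geq 2/3$. In any case $a(9a-5)\geq-25/36$. Since
$\frac23\cdot\frac23-\frac13\cdot\frac{25}{36}>\frac15$, we get
$\sum_i p_if_i(p)\leq 0.99$.

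So every $p$ lies in the closed set $C_i=\{q\in\Delta_m: f_i(q)\leq 0.99\}$ for
some $i$ with $p_i>0$. By Theorem~\ref{t:kkm}, there is a single $p$ with
\[
f_i(p)\leq 0.99\qquad\text{for all } i.
\]

\paragraph{One draw from that distribution.}
Draw $T\sim p^n$. For a permutation $\pi$ of the $n$ positions, reorder $T$ by
$\pi$ and cut it into $r$ consecutive ballots $B_1^\pi,\ldots,B_r^\pi$. With
$\pi$ uniform, let
\[
W_i(T)=\E_\pi\big[(4/5)^{v_i(B_1^\pi)+\cdots+v_i(B_r^\pi)}\big].
\]
For each fixed $\pi$ the $r$ ballots are independent with law $p^{d+1}$, so
\[
\E_T\sum_i W_i(T)=\sum_i f_i(p)^r\leq me^{-r/100}<1.
\]
Fix $T$ with $\sum_iW_i(T)<1$. For uniform $\pi$, each $B_j^\pi$ is a uniformly
random ballot of $T$. The AM--GM inequality therefore gives
\[
(4/5)^{r\bar v_i}\leq W_i(T)<1,
\]
and so $\bar v_i>0$ for every $i$.
\end{proof}

\begin{remark}
The expected error of a weak learner may be as large as
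$\frac23\cdot\frac13+\frac13=\frac59$, which is too much for a plain majority.
This is why each ballot is tested on the extra example $u_0$.
\end{remark}

\subsection{Applications}\label{s:app}

\subsubsection{The equivalence}

If $k(m)=o(m)$, then for each fixed $\delta$ the quantity $\eps$ in
Theorem~\ref{t:learn} tends to $0$. The two theorems thus show that each of the
following properties implies the next, and that the last implies the first:
\begin{itemize}
\item $\hh$ is PAC learnable.
\item $\hh$ has a sample compression scheme of size $O(\log m)$.
\item $\hh$ has a sample compression scheme of size $o(m)$.
\item $\hh$ has an agnostic sample compression scheme of size $o(m)$.
\item $\hh$ is agnostic PAC learnable.
\end{itemize}

\subsubsection{A sharper dichotomy}

Suppose that some sample compression scheme for $\hh$ has $k(m_0)\leq m_0/1000$
for a single $m_0\geq1000$. With $\delta=1/3$ we get $\eps<1/100$ in
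Theorem~\ref{t:learn}, so the scheme is a weak learner with $m_0$ examples, and
Theorem~\ref{t:compress} applies. Hence either $\hh$ has a scheme of size
$O(\log m)$, or all of its schemes have size $\Omega(m)$. This removes a factor
of $\log\log m$ from the dichotomy in~\cite{DMY}.

\section{Discussion and further research}

The earlier constructions already retain only $O(d\log m)$ examples.
Theorem~\ref{t:compress} brings the side information within the same bound.
This order is the best possible in general: Pabbaraju~\cite{Pab} gives, for
every $d$, a class that is weakly learnable from $O(d)$ examples and needs
compression size $\Omega(d\log m)$ on certain samples of length $m$.

Our proof gives no efficient way to find the list $T$, and the reconstruction
goes over up to $n^{d+1}$ ballots. It would be interesting to know whether total
size $O(d\log m)$ can be achieved with polynomially many calls to the weak
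learner.

\appendix

\section{Proof of Lemma~\ref{l:compare}}\label{a:compare}

Call a hypothesis $h$ \emph{bad} if $L_\D(h)>(1+t)(L_\D(g)+6\eps/t)$. Checking
the four possible pairs of losses shows that
\[
w(h,z):=(1+t)^{\ell(g,z)-\ell(h,z)}\leq 1+t\,\ell(g,z)-\frac{t}{1+t}\,\ell(h,z).
\]
So $w\leq2$ always, and $\E_{z\sim\D}[w(h,z)]\leq1-6\eps\leq e^{-6\eps}$ when $h$
is bad.

Let $S=(z_1,\ldots,z_m)\sim\D^m$. Fix a set $I$ of at most $k$ positions and a
string $b$ of at most $k$ bits. Condition on the sub-sample $S_I$ at these
positions, which determines $h=\rho(S_I,b)$. If $h$ is bad, then by Markov's
inequality and the independence of the remaining examples,
\[
\Pr\big[L_S(h)\leq L_S(g)\,\big|\,S_I\big]
=\Pr\Big[\prod_{i=1}^m w(h,z_i)\geq1\,\Big|\,S_I\Big]
\leq 2^ke^{-6\eps(m-k)}\leq 2^ke^{-3\eps m}.
\]
The hypothesis $h_S$ always equals $\rho(S_I,b)$ for some such pair $(I,b)$.
There are at most $(em/k)^k$ sets $I$ and $2^{k+1}-1\leq3^k$ strings $b$. Since
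$e^{-\eps m}=\delta\,(em/k)^{-k}$ and $e^2>6$, the probability in the lemma is
at most
\[
6^k(em/k)^k\,e^{-3\eps m}=6^k(em/k)^{-2k}\,\delta^3\leq\delta^3<\delta.
\]
\hfill\qed

\end{document}
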